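# Cycles Can Stop Information Propagation via Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the free market with lotteries of Chen and Li, each player decides how much of a reward to withhold before passing information to her friends. On complete $d$-ary trees with $d\ge3$, a reward of $H$ minimum charges informs at least $d^H$ players per initial player. We determine how much of this survives when the trees lie in a larger network in which none of their players can be bypassed. We study the sequential market in which players see competing offers and play a Markov equilibrium with passive beliefs, exactly or up to a small tolerance. For all $d\ge 3$ and $H$ we construct a planar network on which every such equilibrium informs only $O_d(H^{d/e+11})$ players per initial player. With at least $d$ initial players, $\Omega_d(H^{d/e-1})$ is guaranteed on every network in the class. Thus no branching factor ensures exponential propagation. For $d>20$ and sufficiently many initial players, deleting edges of our network to obtain a spanning tree restores it.

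**Keywords:** Information propagation · Free market design · Braess's paradox

## 1 Introduction

A sender who wants a transaction or an advertisement to spread must reward those who relay it. Chen and Li [4] proposed to leave these rewards to a free market. One aware player is drawn at random to win a prize, and each relay chooses her own cut, subject to a minimum charge. On complete $d$-ary trees with $d\ge3$, they showed that withholding only the minimum is an equilibrium with strong stability properties. They extended the equilibrium to networks in which every player has three *good friends*, that is, friends all of whose shortest paths from the sender pass through her. They asked what happens in arbitrary networks.

One might expect cycles to help, since they make relays compete. Babaioff et al. [2, footnote 5] remark that trees are in some sense the harder case, because each node monopolizes its descendants. We show that for the free market this can fail by an exponential factor.

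A toy example illustrates the mechanism. Let $c$ be a friend of $v$. A line of intermediaries connects $c$ to many groups of players, and also to a single *decoy* group that is slightly cheaper to reach. Each intermediary leaves her successor just enough to reach the decoy, so almost none of the other groups is informed.

Now add a long path from $v$ to the decoy. If $v$ can afford to send a reward along this path, the players on it take the decoy. The intermediaries then have nothing to earn except from the other groups, and they inform all of them. So $v$ can collect many players while leaving little to $c$, but only if her own reward is large. She prefers this to funding propagation beyond $c$, and her parent cannot obtain the same players cheaply. In short,

> *competition can make it more profitable to withhold the reward, however fast the network branches.*

### 1.1 Our Contribution

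We call a network *$d$-branching* if it contains the $f$ complete $d$-ary trees of [4], which we call the *core*, and no core player can be bypassed on the way to her children. Every internal core player then has $d$ good friends, and full propagation would inform at least $fd^H$ players, where $H$ is the initial reward in units of the minimum charge.

Plain Nash equilibria can rest on empty threats, even on trees [4]. We therefore require each move to be optimal in every state. Players move in decreasing order of reward, see the offers in their part of the network, and take the number of aware players elsewhere as given. Section 2 defines this precisely. Throughout, $f\ge d\ge3$.

**Main Result 1.** (Theorem 1) *For all $d$, $f$ and $H$ there is a planar $d$-branching network on which every equilibrium informs $O_d(fH^{d/e+11})$ players. Once $f$ exceeds a polynomial in $H$, equilibria with any fixed positive tolerance exist, and in each of them the information stops in the core by depth $\log_2H+O_d(1)$.*

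**Main Result 2.** (Theorem 2 and Corollary 1) *On every $d$-branching network, every equilibrium informs $\Omega_d(fH^{d/e-1})$ players. For $d>20$ and sufficiently large $f$, our network has a spanning tree on which every equilibrium informs at least $f(d/20)^H/H$ players.*

So the worst-case reach per initial player is $H^{d/e+O(1)}$, with an absolute constant in the exponent.

Our network depends on $H$, and its maximum degree is polynomial in $H$. Many of its non-core players have fewer than three good friends, so it does not contradict Theorem 3 of [4]. It shows that, when offers are observed, good friends in the core alone cannot ensure exponential reach, however many there are.

### 1.2 Related Works

Kleinberg and Raghavan [7] studied freely chosen referral payments on random trees. The reward needed to find an answer with constant probability is linear in the search depth when the branching factor exceeds $2$, and exponential when it is below $2$. Arcaute et al. [1] extended this threshold to general branching processes. We show that in the lottery market with cycles and observed offers there is no finite threshold.

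Apart from [4], the closest work on competition is that of Khoury et al. [6]. They study a similar game with observed actions on lines, trees and rings, and show that with simultaneous moves a ring need not have a pure subgame-perfect equilibrium. We know of no earlier result showing that cycles can reduce the reach of such a market exponentially. Centralized reward schemes [2,5,11] are not subject to our bound.

The loss caused by successive markups is classical [10], as is the possibility that adding edges harms an equilibrium [3]. Our solution concept combines Markov strategies [8] with passive beliefs [9].

## 2 Game Theoretic Model and Preliminaries

The network is a finite connected undirected graph with a sender $s$. Its other vertices are the players, and adjacent vertices are friends. The $f$ friends of $s$ are the *roots*. We normalize the minimum charge to $1$. The sender offers an integer reward $H\ge 1$ to each root.

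At each step, the unaware player holding the highest offer accepts it, with ties broken by a fixed order. She becomes aware, and we say that the maker of the offer *recruits* her. The accepted amount $x$ is her *reward*. If $x\ge1$, she may then make offers in $[0,x-1]$ to any of her unaware friends. Later offers are lower than $x$, so each player accepts the best offer she could ever receive, as in [4].

The *followers* of $v$ are the players whose chain of recruiters passes through $v$. Her *margin* on a follower is $x-y$, where $y$ is her offer at the start of that chain. Her *earnings* $Q$ are $x$ plus the sum of these margins. If $N$ players end up aware, her utility is $Q/N$. This is the utility of [4].

**Networks.** A network is *$d$-branching* if it satisfies two conditions.

1. It contains $f$ disjoint complete $d$-ary trees of depth $H$, one at each root. These form the *core*, and $s$ is regarded as the parent of the roots.
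2. Deleting $s$ or a core player leaves its core children in distinct components, none of which contains $s$.

For a core player $c$, let $U(c)$ be the component containing $c$ after her parent is deleted.

**Strategies.** When $v$ moves, let $K$ be the component containing her in the graph of unaware players. The *state* consists of $K$ and the offers held by its members. A strategy chooses an action at every state that can arise through feasible moves. Different components therefore evolve independently. In particular, the outcome in a component $W$ of $K-v$ depends on $v$'s action only through her offers into $W$.

Fix a strategy profile. Let $\pi(K)$ be the number of players outside $K$ who become aware when the profile is played from the start. At a given state, let $Q$ be the mover's earnings and $n$ the number of members of $K$ who become aware. Let $Q'$ and $n'$ be these quantities under an alternative action of the mover.

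**Definition 1.** A profile is an *$\varepsilon$-equilibrium* if, at every state and for every alternative action,
$$\frac{Q'-\varepsilon}{\pi(K)+n'}\le\frac{Q}{\pi(K)+n}.\tag{1}$$
An *equilibrium* is an $\varepsilon$-equilibrium for some $\varepsilon\in[0,1]$.

On the equilibrium path, the denominators are the true numbers of aware players. On a tree, the state is just the mover's reward, so our strategies are exactly those of [4]. The tolerance is there because a player who wants to outbid a rival may have no exact best response. Our bounds also cover $\varepsilon=0$.

For a union $W$ of components of $K-v$, write $Q_W$ for the earnings from followers in $W$, and $n_W$ for the number of aware players in $W$. Call a profile *undiluted* at a state if every alternative action satisfies
$$Q'\le2Q+1,\tag{2}$$
and every alternative that changes only the offers into $W$ satisfies
$$Q'_W\le Q_W+1+n'_W/H.\tag{3}$$

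**Lemma 1.** *(a) An equilibrium is undiluted at any state where $\pi(K)\ge H^2\bar n$ and $\bar n$ bounds $n$ under every action.*

*(b) For every $\varepsilon\in(0,1]$ there is a profile, called greedy, with $Q'\le Q+\varepsilon/2$ at all states. It is undiluted everywhere. It is an $\varepsilon$-equilibrium if $\pi(K)\ge2Hn^2/\varepsilon$ at all states.*

The proof is in the appendix.

## 3 Main Results

### 3.1 The Network

The following constants depend only on $d$. Let
$$\gamma=\lceil d/e\rceil+6,\qquad z_0=10\gamma^2,\qquad g_i=\lfloor z_i/z_0\rfloor,\qquad z_{i+1}=z_i+g_i .$$
Thus $\gamma\ge8$, $z_1=z_0+1$, and $z_0g_i\le z_i<2z_0g_i$. Choose an integer $t$ so large that
$$\eta:=\frac{10z_0(2z_0)^\gamma}{t}\le\frac1{2d^{z_0+1}z_0^\gamma},\tag{4}$$
and put $R=t+3/2$. We assume that $H$ is sufficiently large in terms of $d$.

Start with the core. On each edge $(v,c)$ from a core player $v$ to her child $c$, attach a *gadget* for every $i$ with $z_i\le H$. A *hub* is a player with pendant friends, called her *fans*. Gadget $i$ has three parts.

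- The *spine* is a path $c=p_0,p_1,\dots,p_P=h$ with $P=P_i=t+1+g_i$ edges. The player $h$ is a hub with $A_i$ fans, the *decoy*.
- For $1\le k\le t$, *tooth* $k$ is a path with $P+g_i-k$ edges from $p_k$ to a hub with $B_i$ fans.
- The *route* is a path with $\ell_i=t+z_i$ edges from $v$ to $h$.

```
 v ------------------- route -------------------+
 |                                              |
 c = p_0 --- p_1 --- ... --- p_t --- ... --- p_P = h --- decoy
              |               |
           tooth 1   ...   tooth t
```

The new players other than fans are *inner* players. Let $J$ be their number on one core edge. The $z_i$ grow geometrically, so $J=O_d(H)$. With $z_{-1}=0$, set
$$m=10tHJ,\qquad B_i=\frac mt\,(z_i^\gamma-z_{i-1}^\gamma),\qquad A_i=9z_0B_i .$$
Then $B_i\ge10HJ$, and gadget $i$ has at most $2tB_i$ players. The teeth of gadgets $0,\dots,i$ have $mz_i^\gamma$ fans in total.

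The network is $d$-branching. It is obtained from a tree by adding paths parallel to edges and attaching pendant trees, so it is planar.

The *slack* of an amount offered to $p_k$ is that amount minus $P-k$. It is what would reach $h$ if everyone withheld the minimum. To reach the fans of tooth $k$ or of any later tooth, $p_k$ needs slack at least $g_i+1$.

### 3.2 Technical Lemmas

Fix a core edge $(v,c)$. Suppose that $v$ has moved with reward $R+z$ and made arbitrary feasible offers. In this subsection we assume that the profile is undiluted whenever the mover is $c$ or a gadget player of this edge.

**Lemma 2.** *(a) A hub with reward at least $1$ recruits all but at most one of her fans.*

*(b) Let $u$ be the mover, and let $W$ be a component of $K-u$ contained in gadget $i$. If some action gives $u$ at least $B_i-1$ followers in $W$, then her actual action gives her a fan as a follower in $W$.*

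*Proof.* For (a), let $W$ be the set of omitted fans. Offering them $0$ gives $|W|\le1+|W|/H$ by (3), so $|W|\le1$.

For (b), every margin is at least $1$, so (3) gives $Q_W\ge B_i-2-2tB_i/H>HJ$. Inner players alone yield at most $HJ$. ∎

The next lemma says that a reward is carried to a hub whenever nobody can outbid it on the way.

**Lemma 3.** *Let $a_1,\dots,a_r$ be a path in gadget $i$ that ends in a hub, and let $\omega\ge1$. Call $\omega+r-k$ the target of $a_k$. Suppose that whenever $a_k$, $k<r$, moves with her target as her reward:*

1. *an offer from her to $a_{k+1}$ of the latter's target would be accepted; and*
2. *all her followers are inner players of the gadget, unless $a_r$ is her follower with reward at least $1$.*

*Then, whenever $a_1$ moves with her target, all but at most one of the fans of $a_r$ become her followers.*

*Proof.* We prove the conclusion for every $a_k$ by downward induction on $k$. The case $k=r$ is Lemma 2(a).

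For $k<r$, offering $a_{k+1}$ her target earns at least $B_i-1$. By (2), the actual earnings of $a_k$ are at least $(B_i-2)/2>H(J+1)$, so she has more than $J$ followers. By condition 2, $a_r$ is her follower with reward at least $1$, and Lemma 2(a) applies. ∎

Call gadget $i$ *closed* if $z<z_i$, and *open* otherwise.

**Lemma 4.** *In a closed gadget, no tooth other than the first has an aware fan.*

*Proof.* Write $g,A,B$ for $g_i,A_i,B_i$. An offer that reaches $h$ along the route is at most $R+z-\ell_i<3/2$. So the route can lead to an offer below $1/2$ to $p_{P-1}$, and to no offer to earlier spine players.

Consequently, Lemma 3 applies with $\omega=3/2$ to any final segment $p_{k+1},\dots,p_P$ of the spine. Condition 1 follows from the bounds just given. Condition 2 holds because slack $3/2<g+1$ reaches no fan of a tooth.

We show by downward induction on $k$, for $1\le k<t$, that in no state does $p_k$ offer $p_{k+1}$ slack $g+1$ or more. Suppose that she does. Let $\sigma$ be her own slack, so $g+1\le\sigma<z_i<2z_0g$. Let $W$ be the component of $K-p_k$ containing $p_{k+1}$.

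By induction, only tooth $k+1$ and the decoy can have aware fans in $W$. Her margin there is at most $\sigma-g$, so
$$Q_W\le(\sigma-g)(A+B+J).$$
Offering slack $3/2$ instead earns $Q'_W\ge(\sigma-\frac12)(A-1)$ by Lemma 3. Hence
$$Q'_W-Q_W\ge(g-\tfrac12)(A-1)-(\sigma-g)(B+J+1)\ge\frac g2\,(A-1-8z_0B)>B .$$
This contradicts (3), because $1+n'_W/H\le1+2tB/H\le B$. ∎

Call a fan *stray* if she belongs to a decoy or to a closed gadget. Every fan of gadget $i$ is at distance at least $t+2+g_i$ from $v$. So she can be aware only if $g_i\le z$, and $v$'s margin on her is at most $z$. Moreover, $g_i\le z$ implies $z_i\le2z_0z$. Thus no fan on this edge is aware if $z<1$. For $z\ge1$, Lemma 4 gives
$$\#\{\text{aware stray fans}\}\le\sum_{i:\,g_i\le z}(A_i+B_i)\le\frac{10z_0m}{t}(2z_0z)^\gamma=\eta mz^\gamma.\tag{5}$$

We next show that $v$ can collect most fans of the open gadgets while leaving little to $c$.

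**Lemma 5.** *If $z\ge z_1$, then $v$ has feasible offers into $U(c)$ that earn her at least $(1-1/\gamma)\,mz^{\gamma+1}$ from $U(c)$.*

*Proof.* Let $i$ be the largest index with $z_{i+1}\le z$, and let $I=\{j\le i:2g_j\ge g_i\}$. Player $v$ offers $c$ the amount
$$y=P_i+g_i+1=R+2g_i+\tfrac12 .$$
For $j\in I$, she offers $\omega_j+\ell_j-1$ to the first player of route $j$, where
$$\omega_j=y-P_j+\tfrac12=2g_i-g_j+\tfrac32 .$$
She makes no other offer into $U(c)$. Since $z_j-g_j$ is nondecreasing in $j$, we have $\omega_j+\ell_j\le R+z_{i+1}\le R+z$. So these offers are feasible.

Fix $j\in I$. An offer that comes from route $j$ and travels back along the spine to $p_k$, $0\le k\le t$, has slack at most
$$\omega_j-2(P_j-t)\le g_j-\tfrac12.\tag{6}$$
The offer $y$ to $c$ has slack $2g_i+1-g_j\ge g_j+1$. As this holds for all $j\in I$, player $c$ accepts $y$.

It follows that offers reaching the decoy's hub $h$ from the spine are at most $y-P_j<\omega_j$. So the route's first player accepts $v$'s offer, and Lemma 3 applies to the route with $\omega=\omega_j$. Hence $h$ is recruited along the route, and *no fan of this decoy follows $c$*.

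Whenever $p_k$, $1\le k\le t$, moves with slack at least $g_j+1$, she can offer the first player of her tooth the target for $\omega=1$. By Lemmas 3 and 2, she then actually obtains at least $B_j-1$ fans of that tooth as followers.

Now suppose that $0\le k<t$, and that $p_k$ is $c$ or a follower of $c$ and has slack at least $g_j+1$. She could offer $p_{k+1}$ slack $g_j+1$. By (6) this offer would be accepted, and it would give her at least $B_j-1$ followers in the component containing $p_{k+1}$. By Lemma 2(b), she actually has a fan as a follower in that component. This fan is not in the decoy, so she is in a tooth. Hence $p_k$ recruits $p_{k+1}$ with slack at least $g_j+1$.

By induction on $k$, at least $t(B_j-1)$ fans of gadget $j$ follow $c$.

If $j\le i$ and $j\notin I$, then $g_i\ge3$ and $z_j<z_0(g_i+1)/2\le\frac23z_i$. Summing over $I$, player $c$ therefore has at least $(1-1/H)(1-(2/3)^\gamma)\,mz_i^\gamma$ followers. Also $z<z_{i+2}\le(1+1/z_0)^2z_i$, and $v$'s margin on these followers is $z-2g_i-\frac12\ge(1-3/z_0)z$. So she earns at least
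$$\Big(1-\frac1H-(2/3)^\gamma-\frac{2\gamma+3}{z_0}\Big)mz^{\gamma+1}.$$
The three subtracted terms are at most $\frac1{4\gamma}$, $\frac1{2\gamma}$ and $\frac1{4\gamma}$, respectively. ∎

### 3.3 The Collapse of Propagation

For a core player $v$, let $T(v)$ consist of $v$ and the sets $U(c)$ of her children. Then $U(v)$ consists of $T(v)$ and the gadgets, if any, on the edge above $v$. Define
$$S(z)=\begin{cases}m&\text{if }z<z_0,\\(d+1)\,mz^\gamma&\text{if }z\ge z_0,\end{cases}$$
$$M=(d+1)mH^\gamma,\qquad \bar n=(2d+2)M,\qquad\Pi=H^2\bar n .$$
The gadgets on one core edge have at most $M$ players. Call $v$ *light* if at least $\Pi$ players outside $U(v)$ are aware under the profile. The children of a light player are light.

**Lemma 6.** *Suppose that the profile is greedy, or that it is an equilibrium and $v$ is light. From any state in which $v$ moves with reward $R+z$, at most $S(z)$ players of $T(v)$ become aware. Moreover, if a child of $v$ has reward $R+z'$, then $z'<z_0$ or $z'\le z/2$.*

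*Proof.* We use induction on the height of $v$ in the core. The claim is trivial at depth $H$.

Consider a state whose mover lies in $T(v)$. By induction, at most $M+1+2dM\le\bar n$ members of its component become aware, whatever the mover does. By Lemma 1, the profile is undiluted at all these states. So the results of Section 3.2 apply to every core edge in $T(v)$.

*Case 1: $z<z_0$.* All gadgets in $T(v)$ are closed. At most $d^{z_0}$ core players in $T(v)$ have reward at least $R+1$. By (5) and (4), at most $d^{z_0+1}\eta mz_0^\gamma\le m/2$ fans are aware. The other aware players lie within distance $R+z_0$ of $v$. Their number is at most $d^{R+z_0+1}(1+dJ)$, which is at most $m/2$ for large $H$.

*Case 2: $z\ge z_0$.* Fix a child $c$, and write $W=U(c)$. Under any action of $v$ that results in reward $R+z'$ for $c$,
$$n_W\le(1+2\eta)\,mz^\gamma+S(z').\tag{7}$$
Here $mz^\gamma$ covers the fans in the teeth of open gadgets, and $2\eta mz^\gamma$ covers the stray fans and the inner players. If $c$ stays unaware, we take $z'=-\infty$.

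Suppose for contradiction that, under the actual action, $z'\ge z_0$ and $\theta:=z'/z>1/2$. Then $z\ge z'+1\ge z_1$. We bound $v$'s earnings from $W$.

Her margin on $c$ and on any follower of $c$ is at most $z-z'$. A fan in a tooth of gadget $j$ who does not follow $c$ is reached through route $j$. This requires an offer of at least $R+z_j$ from $v$. So the margin on any such fan, whether she follows $c$ or not, is at most $(z-z')+(z'-z_j)_+$. Furthermore,
$$\sum_j(z'-z_j)_+\,tB_j=\int_0^{z'}\sum_{j:\,z_j\le\xi}tB_j\,d\xi\le\frac{m(z')^{\gamma+1}}{\gamma+1}.$$
Stray fans yield at most $\eta mz^{\gamma+1}$, and inner players yield at most $HJ\le\eta m$. Applying the induction hypothesis to $T(c)$, we obtain
$$\frac{Q_W}{mz^{\gamma+1}}\le(1-\theta)\big(1+(d+1)\theta^\gamma\big)+\frac{\theta^{\gamma+1}}{\gamma+1}+2\eta .$$
Now $(1-\theta)\theta^{\gamma-1}\le(1-\theta)e^{-(1-\theta)(\gamma-1)}\le\frac1{e(\gamma-1)}$. So the right side is at most
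$$1-\theta\Big(1-\frac{d+1}{e(\gamma-1)}-\frac1{\gamma+1}\Big)+2\eta\le1-\frac3{2\gamma}+2\eta ,$$
where we used $\gamma\ge d/e+6$ and $\theta>1/2$.

The offers of Lemma 5 earn $Q'_W\ge(1-1/\gamma)mz^{\gamma+1}$. By (7), they satisfy $1+n'_W/H\le\eta mz^{\gamma+1}$ for large $H$. Inequality (3) now gives $\frac1{2\gamma}\le3\eta$, which contradicts (4).

Hence $z'<z_0$ or $z'\le z/2$. Since $z_0\ge4d$ and $2^\gamma\ge4d(d+1)$, in both cases $S(z')\le mz^\gamma/(4d)$. By (7) and (4), $n_W\le(1+\frac1{2d})mz^\gamma$. Summing over the $d$ children and adding $v$ gives at most $(d+1)mz^\gamma$ aware players. ∎

**Theorem 1.** *For every $d\ge3$ there is a constant $C_d$ with the following property. For all $H\ge1$ and $f\ge d$, there is a planar $d$-branching network on which every equilibrium satisfies*
$$N\le C_d\,f\,H^{d/e+11}.$$
*If $\varepsilon\in(0,1]$ and $f\ge C_dH^{2d/e+19}/\varepsilon$, then this network has an $\varepsilon$-equilibrium, and in every equilibrium no core player of depth greater than $\log_2H+C_d$ is aware.*

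*Proof.* For bounded $H$, the core itself works if $C_d$ is large. Otherwise take the network above. We have $M=O_d(H^{\gamma+2})$ and $\Pi=O_d(H^{\gamma+4})$, with $\gamma\le d/e+7$. So we may assume that $N\ge2\Pi$.

Call a core player $v$ *heavy* if $U(v)$ contains more than $N/2$ aware players. Every other core player is light. Any two sets $U(v)$ are nested or disjoint. So the heavy players, if any, form a path starting at a root, and there are at most $H+1$ of them.

Every player is heavy, or lies in a gadget just above a heavy player, or lies in $U(v)$ for a non-heavy $v$ who is a root or a child of a heavy player. By Lemma 6, each such $U(v)$ has at most $2M$ aware players. Therefore
$$N\le(H+1)(M+1)+2M\big(f+d(H+1)\big)=O_d(fH^{\gamma+3}).$$

For existence, note that $\pi(K)\ge f-1$ at every state. By Lemma 6, a greedy profile has $n\le\bar n$ at every state. By Lemma 1(b), it is an $\varepsilon$-equilibrium once $f-1\ge2H\bar n^2/\varepsilon$, and $H\bar n^2=O_d(H^{2d/e+19})$.

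For such $f$, all core players are light in every equilibrium. By Lemma 6, the excess of the reward over $R$ at least halves at each core level until it is below $z_0$. After that, the information travels at most $R+z_0$ further levels. ∎

*Remark.* We do not claim that exact equilibria exist, or that $\varepsilon$-equilibria exist for small $f$. The bounds on $N$ in Theorems 1 and 2 remain valid if $\pi(K)$ in (1) is replaced by any larger estimate. With the total number of players as the estimate, backward induction gives such a profile for every $f$ and every $\varepsilon>0$.

## 4 What the Market Still Guarantees

The exponent in Theorem 1 is optimal up to an additive constant.

**Theorem 2.** *Let $f\ge d\ge3$ and $H\ge d$. On every $d$-branching network, every equilibrium satisfies $N\ge\frac f7\,(H/d)^{d/e-1}$.*

*Proof.* Choose a root $r$ for which $U(r)$ has the fewest aware players, and let $F_0$ be their number. Then $N\ge fF_0$, and $\pi(K)\ge(d-1)F_0$ for all $K\subseteq U(r)$.

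Let $y_j=H(1-e/d)^j$, and let $k$ be the largest index with $y_k\ge d$. For $j<k$ we have $y_j-y_{j+1}\ge1$, so $k\le H$.

For a core player $c\in U(r)$ of depth $j\le k$, consider the state in which all of $U(c)$ is unaware and its only offer is $y_j$, held by $c$. Let $F_j$ be the least number of players of $U(c)$ who become aware from this state, over all such $c$. For $j=0$ this agrees with the definition above.

Let $j<k$, and let $c$ attain $F_j$. Her earnings are at most $y_jF_j$. She could instead offer $y_{j+1}$ to her $d$ core children and nothing to anyone else. The children lie in different components, so $n'\ge dF_{j+1}$, and
$$Q'=y_{j+1}+\tfrac ed\,y_jn'\ge\varepsilon+\tfrac ed\,y_jn'.$$
With $\pi=\pi(U(c))$, inequality (1) gives $\frac ed\cdot\frac{n'}{\pi+n'}\le\frac{F_j}{\pi+F_j}$. Taking reciprocals,
$$\frac1{F_j}\le\frac{d}{en'}+\frac{d-e}{e\pi}\le\frac1e\Big(\frac1{F_{j+1}}+\frac1{F_0}\Big).$$
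Iterating and using $F_k\ge1$ gives $1/F_0\le e^{-k}+\frac1{(e-1)F_0}$. Hence $F_0\ge\frac{e-2}{e-1}\,e^k$.

Finally, $y_{k+1}<d$ and $\ln\frac d{d-e}\le\frac e{d-e}$ imply $k+1\ge(d/e-1)\ln(H/d)$. The theorem follows because $\frac{e-2}{e(e-1)}>\frac17$. ∎

To identify cycles as the cause of the collapse, a crude bound for trees is enough. We have not tried to optimize its constant. The proof is in the appendix.

**Lemma 7.** *Suppose that a $d$-branching network is a tree, that each root's subtree has at most $n_0$ players, and that $f>Hn_0^2$. Then every equilibrium satisfies $N\ge f(d/20)^H/H$.*

**Corollary 1.** *Let $d>20$, and let $f$ be sufficiently large in terms of $d$ and $H$. The network of Theorem 1 has a spanning tree on which every equilibrium informs at least $f(d/20)^H/H$ players.*

*Proof.* Delete the last edge of every route and apply Lemma 7. ∎

By Lemma 1(b), both networks have $\varepsilon$-equilibria for any fixed $\varepsilon\in(0,1]$ once $f$ is large. So adding friendships, with no new players, can reduce the reach per root from exponential to polynomial in $H$ in every equilibrium.

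## 5 Conclusion and Future Directions

When competing offers are observed, the free market with lotteries has worst-case reach $H^{d/e+O(1)}$ per root on $d$-branching networks. No value of $d$ recovers the exponential reach that holds on complete trees.

Our construction uses observation in an essential way, since the players on a spine must know whether the route has been funded. We leave open whether a similar collapse can be forced when each player sees only her own offers. It would also be interesting to obtain the collapse with bounded degrees, and to determine the additive constant in the exponent.

## Appendix: Missing Proofs

### A.1 Proof of Lemma 1

We use $Q\le Hn$ throughout, and write $\pi=\pi(K)$.

(a) Let $\lambda=Q/(\pi+n)$, so $\lambda\le H\bar n/\pi\le1/H$. By (1),
$$Q'\le1+\lambda(\pi+n')=1+Q+\lambda(n'-n).$$
Since $\lambda n'\le Q\bar n/\pi\le Q$, we get (2). If only the offers into $W$ change, then $Q'-Q=Q'_W-Q_W$ and $n'-n\le n'_W$. This gives (3).

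(b) Define the profile by induction on $|K|$, choosing at each state an action whose earnings are within $\varepsilon/2$ of the supremum. Inequalities (2) and (3) are immediate. If $\pi\ge2Hn^2/\varepsilon$, then $Qn\le\varepsilon\pi/2$, and so
$$\frac{Q'-\varepsilon}{\pi+n'}\le\frac{\max\{0,\,Q-\varepsilon/2\}}{\pi}\le\frac Q{\pi+n}.\qquad∎$$

### A.2 Proof of Lemma 7

Since $\pi(K)\ge f-1\ge Hn_0^2$, inequality (1) gives $Q'\le1+Q+Qn'/\pi(K)\le Q+2$ at every state.

Fix a root. For a core player $v$ of depth $j\ge1$ below it and an integer $0\le x\le H-j$, let $Q_v(x)$ be her earnings at reward $x$. Let $n_v(x)$ be the resulting number of aware players in her subtree.

At reward $x-1\ge0$, she can copy her action at $x$, omitting the offers above $x-2$. This loses at most $2$ per aware player. Hence
$$Q_v(x)\le Q_v(x-1)+2n_v(x)+2\le Q_v(x-1)+4n_v(x),$$
and $Q_v(0)=0$. At reward $x\ge1$, she can also offer $x-1$ to each core child $c$. Therefore
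$$\sum_cn_c(x-1)\le Q_v(x)+1\le5\sum_{i=1}^xn_v(i).$$

Let $L_j(x)$ be the sum of $n_v(x)$ over the core players of depth $j$ below the root, and let $b_j=\max_{0\le x\le H-j}2^{-x}L_j(x)$. The last inequality gives $b_{j+1}\le20b_j$. Since $b_H=d^H$, some $x\le H-1$ has $L_1(x)\ge20(d/20)^H$.

The root can offer this $x$ to all her core children, so her earnings are at least $L_1(x)-1\ge L_1(x)/2$. She earns at most $H$ per aware player. Thus her subtree has at least $(d/20)^H/H$ aware players. ∎
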